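# The maximum learning rate of wide ReLU networks: worst-case hardness of approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks can train at learning rates above $2/\lambda_0$, where $\lambda_0$ is the initial curvature. Lewkowycz et al. conjectured that for ReLU networks this catapult phase typically ends near $12/\lambda_0$. We show that no efficiently computable rule of this kind holds for all datasets, unless $\mathrm P=\mathrm{PSPACE}$. We consider a bias-free ReLU network with one hidden layer and standard Gaussian initialization, trained by full-batch gradient descent on the squared loss. For any fixed $\varepsilon>0$ and $C>2+\varepsilon$, it is PSPACE-hard to distinguish datasets on which the loss tends to zero throughout the range $2+\varepsilon\le\eta\lambda_0\le C$ from datasets on which it diverges throughout that range. The outcome holds with probability at least $1-\varepsilon$ at each such learning rate and at each width above a polynomial bound. Unconditionally, we also obtain catapults that last $2^{m^{\Omega(1)}}$ steps on $m$ samples. The datasets are worst-case constructions, with zero labels and inputs of widely varying norm.

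## 1 Introduction

It would be useful to know, before training, how large a learning rate a network can tolerate. For a linear model the answer is given by one eigenvalue. In this work we ask whether any efficient computation can give the answer for a wide ReLU network. We begin with the results that motivate the question.

### 1.1 The initial curvature predicts the phases in practice

Lewkowycz et al. (2020) divide learning rates $\eta$ into three phases, using the top eigenvalue $\lambda_0$ of the Neural Tangent Kernel (NTK; Jacot et al., 2018). Below $2/\lambda_0$ a wide network follows its linearization. Between $2/\lambda_0$ and $\eta_{\max}$ lies the *catapult phase*, in which the loss spikes and training then settles at lower curvature. Above $\eta_{\max}$ training diverges.

They derive $\eta_{\max}=4/\lambda_0$ for a linear network with one hidden layer, and measure $\eta_{\max}\approx12/\lambda_0$ for several ReLU architectures. They conjecture that the constant is typically set by the non-linearity.

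### 1.2 Existing theory does not locate the maximum learning rate

The range $2<\eta\lambda_0<4$ has been analyzed for quadratic approximations of ReLU networks with one sample or one-dimensional inputs (Zhu et al., 2024), and for ReLU networks with one sample (Meltzer et al., 2023). The effects of depth and width were studied by Iyer et al. (2023) and Kalra and Barkeshli (2023).

Liang and Montúfar (2025) find the exact critical step size for scalar factorization, and prove that regularization makes the convergence boundary fractal. Sohl-Dickstein (2024) observes fractal boundaries numerically. Such results limit prediction *near* the boundary. They leave open whether the boundary can be located to within a constant factor.

Gradient methods are also known to simulate computation. Chatziafratis et al. (2019) prove PSPACE-hardness for online gradient descent, where examples arrive in a prescribed order. We borrow their idea of using examples as gates. Abbe and Sandon (2020) and Welper (2020) obtain universality by designing the network. Sharma (2026) proves NP-hardness of step-size tuning on designed piecewise quadratic objectives. In our setting the architecture is standard, the initialization is random, and the learning rate is known only to lie in an interval. Only the inputs can be designed.

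### 1.3 Our contribution: a gap across the large learning rate regime

Fix $\varepsilon$ and $C$. We turn a polynomial-space computation into a zero-label dataset for a bias-free ReLU network with one hidden layer. At each sufficiently large width and each $\eta$ with $2+\varepsilon\le\eta\lambda_0\le C$, the following holds with probability at least $1-\varepsilon$.

**Accepting computation: catapult phase.** The loss rises, the curvature ends far below $2/\eta$, and the loss tends to zero.

**Rejecting computation: divergent phase.** The loss tends to infinity.

For example, it is PSPACE-hard to tell a dataset that diverges at $2.01/\lambda_0$ from one that trains at all rates from there up to $10^6/\lambda_0$. The main difficulty is to make one dataset work for the whole interval. Our dataset makes the network measure its own learning rate during the catapult and then compensate for it.

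## 2 Theoretical results

The network and the loss are

$$
f(x)=n^{-1/2}\sum_{i=1}^n v_i\,\sigma(u_i\cdot x),\qquad L=\frac1{2m}\sum_{\alpha=1}^m\big(f(x_\alpha)-y_\alpha\big)^2,
$$

where $\sigma(z)=\max(z,0)$ and $\sigma'(0)=0$. All weights start as independent $\mathcal N(0,1)$ variables. Both layers are trained by full-batch gradient descent with constant learning rate $\eta$, in exact arithmetic. We write $\lambda_0$ for the top eigenvalue of the matrix $m^{-1}\mathbb E[\nabla f(x_\alpha)\cdot\nabla f(x_\beta)]$ at initialization. It does not depend on $n$.

**Theorem 1.** *Fix $0<\varepsilon<1/2$, $C>2+\varepsilon$ and a language in PSPACE. A polynomial-time algorithm maps each string to a dataset, with rational inputs and zero labels, and to an integer $n_0$ that is polynomial in the length of the string, such that the following holds. For every $n\ge n_0$ and every $\eta$ with $2+\varepsilon\le\eta\lambda_0\le C$, with probability at least $1-\varepsilon$ over the initialization,*

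- *$L_t\to0$ if the string is in the language;*
- *$L_t\to\infty$ if it is not.*

A general dataset need not have exactly three phases. We therefore measure the maximum learning rate by the first failure past a fixed margin:

$$
\eta_{\max}=\inf\Big\{\eta\ge\tfrac{2+\varepsilon}{\lambda_0}:\ \limsup_{n\to\infty}\Pr(L_t\to0)<\tfrac12\Big\}.
$$

When the three-phase picture holds with an upper boundary above $(2+\varepsilon)/\lambda_0$, this is that boundary.

**Corollary 2.** *Distinguishing $\eta_{\max}\lambda_0=2+\varepsilon$ from $\eta_{\max}\lambda_0\ge C$ is PSPACE-hard. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates $\eta_{\max}$ within a constant factor on all datasets.*

This follows from Theorem 1, because $C$ is arbitrary and our datasets have $m\lambda_0=(1+o(1))/2\pi$.

### 2.1 Warmup: one neuron with a frozen output weight

We first treat a simplified model that contains the computational part of the argument. A *hinge* is an affine function $\ell(w)=\xi_\ell\cdot w+\ell(0)$. Gradient descent with unit step on $\frac12\sum_\ell\sigma(\ell(w))^2$ is the map

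$$
T(w)=w-\sum_\ell\sigma(\ell(w))\,\xi_\ell .
$$

We simulate a threshold iteration $s^{j+1}=\operatorname{sign}(As^j)$ on $\{\pm1\}^N$. Any polynomial-space computation can be put in this form. Take a layered circuit for one step of the machine, feed its outputs back to its inputs, and initialize every gate consistently with the initial configuration. With one coordinate held at $1$, the gates are $\operatorname{sign}(a+b\pm1)$ and $\operatorname{sign}(\pm a)$.

Then $\|A\|\le3N$, and the entries of $As^j$ are nonzero integers. Two coordinates, acc and rej, start at $-1$. Within $2^N$ steps exactly one of them becomes $+1$. By padding we may assume that $N$ is large.

**Lemma 3.** *One can construct in polynomial time a family of hinges on $\mathbb R^{2N+2}$, two further affine functions $\ell_{\rm acc},\ell_{\rm rej}$ with gradients of norm at most $2$, and a number $H$, with $H$ and all coefficients bounded by $N^{O(1)}$, such that the following holds. If $w_0=0$ and $|w_{t+1}-T(w_t)|\le1/H$ at every step, then:*

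1. *$|w_t|\le N^{O(1)}$.*
2. *Every hinge of the family has $|\ell(w_t)|\ge1/2$, and at least one is positive.*
3. *$|\ell_{\rm acc}(w_{4j})-s^j_{\rm acc}|\le0.01$, and $\ell_{\rm acc}(w_t)\le-10$ when $4\nmid t$. The same holds for* rej.

*Proof.* We use coordinates $(\tau_1,\tau_2,p,q)$ with $p,q\in\mathbb R^N$ and start at $(H^3,H,s^0,0)$. A translation then moves the starting point to the origin.

*The clock.* Take the four hinges

$$
\sqrt{3/2}\,(\pm\tau_1+H^3/3),\qquad \sqrt{3/2}\,(\pm\tau_2+H/3)+H(\tau_1/H^3-1).
$$

Ignore for now the effect of the second pair on $\tau_1$. The first pair sends $\tau_1=\pm H^3$ to $\mp H^3$, with slope $-1/2$. The second pair does the same to $\tau_2=\pm H$ when $\tau_1=H^3$, and is inactive when $\tau_1=-H^3$. So the signs $(\varsigma_1,\varsigma_2)$ of the clock run through all four patterns. The *gate* of a pattern is

$$
Q\,(\varsigma_1\tau_1/H^3+\varsigma_2\tau_2/H-2).
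$$

It vanishes at that pattern and is at most $-2Q$ at the other three.

*The registers.* In the first three steps of each cycle we apply

$$
(p,q)\mapsto\tfrac1{3N}(A^Tq,Ap),\qquad (p,q)\mapsto(-q,-p),\qquad (p,q)\mapsto(-6Np,0).
$$

Each map is $I-\mathsf S$ with $\mathsf S$ positive semidefinite. It is realized by the hinges $B_0\pm\xi\cdot(p,q)$, where $\xi$ runs over the columns of $(\mathsf S/2)^{1/2}$ and $B_0$ is large enough to keep them all positive. The fourth step uses the hinges $\pm p_k-1$, which clip $p$ to $[-1,1]^N$. To each of these hinges we add the gate of its step. One ideal cycle is

$$
(s,0)\to(0,As/3N)\to(-As/3N,0)\to(2As,0)\to(\operatorname{sign}As,0).
$$

Let $\ell_{\rm acc}$ be $p_{\rm acc}$ plus the first gate, and define $\ell_{\rm rej}$ likewise. Choose $B_0$ and then $Q$ polynomially large, so that on the ideal orbit all register hinges have modulus at least $1$, and all gated-off functions are below $-20$.

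*Errors.* In this paragraph, poly denotes a polynomial in $N$ that does not depend on $H$. We show by induction that the clock errors are at most $1$ and the register error is at most $\mathrm{poly}/H$. For large $H$ these bounds preserve the signs of all hinges.

Each clock error is halved at least once every two steps. It increases by at most $\mathrm{poly}/H$ per step, from the noise, the gates and the coupling between the two clock coordinates. The register error gains $\mathrm{poly}/H$ per step and is multiplied by at most poly. Its $q$ part is erased in the third step of each cycle, and its $p$ part in the fourth. Taking $H$ to be a large power of $N$ closes the induction. ∎

### 2.2 Full model

The real network has many random neurons, a trained output layer, no offsets and an unknown learning rate. We outline here how these differences are removed. The complete proof of Theorem 1 is in Supplement A.

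**Launch.** Many nearly orthogonal inputs create one unstable kernel direction. As the catapult begins, almost all output weights acquire the same large value, which synchronizes the neurons. Their common state depends on two unknowns: the learning rate and the random amplitude of the oscillation.

**Reset.** Three first-layer coordinates grow at different geometric rates, and their ratios determine both unknowns. In three gradient steps, further inputs read these ratios, evaluate a lookup table and apply a correction. The relevant weights, rescaled by $\sqrt{\eta/m}$, now have prescribed values.

**Amplification.** In $O(\log N)$ more steps the output weights, and one first-layer coordinate, become exponentially large. They are then effectively frozen for exponentially many steps. The large coordinate supplies the offsets, and the neurons follow Lemma 3.

**Verdict.** Acceptance switches the synchronized neurons off. Rejection activates two nearly opposite inputs, which then drive each other to infinity.

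At very large widths some neurons are too atypical to synchronize. We control these for all time in both outcomes.

## 3 Additional properties of the construction

The construction has consequences that need no complexity assumption.

**Corollary 4.** *Fix $\varepsilon$ and $C$ as in Theorem 1. There is $a>0$ such that, for infinitely many $m$, there are two zero-label datasets of size $m$ with the following properties. They differ in only two inputs, each by at most $2^{-m^a}$. For each $n\ge m^{O(1)}$ and each $\eta$ with $2+\varepsilon\le\eta\lambda_0\le C$, on either dataset and with probability at least $1-\varepsilon$, the loss exceeds $n$ for $2^{m^a}$ consecutive steps. It then tends to zero on the first dataset and to infinity on the second.*

*Proof.* Use a machine that runs a binary counter for $2^{N^{\Omega(1)}}$ steps and then accepts. Exchanging the names acc and rej changes two inputs, both of norm less than $2^{-N-1}$ (Supplement A.1). The loss exceeds $n$ throughout the computation (Supplement A.6), and $m=N^{O(1)}$. ∎

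Lewkowycz et al. find that a catapult lasts on the order of $\log n$ steps. Corollary 4 shows that a bound valid for all datasets must also depend exponentially on a power of the sample size. It also shows that surviving exponentially many steps does not certify that a learning rate is safe.

## 4 Discussion

### 4.1 The two phase boundaries differ in kind

The lower boundary $2/\lambda_0$ is an eigenvalue computation. The upper boundary is PSPACE-hard to approximate within any constant factor, even given the entire dataset. Unless $\mathrm P=\mathrm{PSPACE}$, the rule $12/\lambda_0$ therefore cannot be made universal by adding higher-order kernels, finite-width corrections or any other polynomial-time computation.

### 4.2 Other open questions

Our result does not contradict the observation that the constant is near $12$ on typical data. It shows that an explanation must use properties of the data. Our inputs are high-dimensional and their norms span an exponential range. We do not know whether hardness persists for inputs of equal norm.

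Our labels are zero, as in the warmup model of Lewkowycz et al., and in the accepting case almost all neurons end up inactive. A version in which the network fits arbitrary labels would be of interest. Deeper networks, and learning rates in $(2/\lambda_0,(2+\varepsilon)/\lambda_0)$, are not covered.

# Supplementary materials

## A Theoretical details

Here we prove Theorem 1. Put $c=\eta\lambda_0$, $\rho=c-1$ and $\gamma=\eta/m$, and multiply all weights by $\sqrt\gamma$. A neuron $\theta=(u,v)$ now starts from $\mathcal N(0,\gamma I)$. With $\langle\cdot\rangle$ denoting the average over neurons, one gradient step is

$$
g(x)=\langle v\,\sigma(u\cdot x)\rangle,\qquad v'=v-\sum_xg(x)\,\sigma(u\cdot x),\qquad u'=u-v\sum_xg(x)\,\mathbf 1[u\cdot x>0]\,x. \tag{S1}
$$

Sums run over the inputs, and $L=n\|g\|^2/(2m\gamma^2)$. An input $x$ is *active* on a neuron if $u\cdot x>0$.

We choose an accuracy $\zeta=N^{-O(1)}$ that is small in terms of the polynomials of Lemma 3. We then choose $\Lambda=N^{k_0}$ with $k_0$ a large constant, and finally take $N$ large. The notation $\tilde O(\cdot)$ hides a power of $N$ whose exponent does not depend on $k_0$, so $\tilde O(1)\le\Lambda^{0.001}$. Constants may depend on $\varepsilon$ and $C$.

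### A.1 The dataset

**The lookup table.** For $h>0$ and $\rho\in[1+\varepsilon,C-1]$ define

$$
U_1=\frac{\sqrt{\rho+1}\,h}{2(\rho^2-1)},\qquad U_2=\frac{hU_1}{\rho^4-1},\qquad U_3=\frac{hU_2}{\rho^6-1},\qquad R=\frac{U_2}{U_1}.
$$

Let $\mathcal P$ be the compact set of $(h,\rho)$ with $e^{\varepsilon_1}\le R\le\rho^2$, where the small constant $\varepsilon_1$ is fixed in A.2. Choose a constant $\varepsilon_2>0$ such that the independent linear forms

$$
I_1(U)=U_2-U_1,\qquad I_2=I_1-\varepsilon_2U_1,\qquad I_3=I_1-\varepsilon_2U_3
$$

are positive on $\mathcal P$. Set $Y_j=hI_j(U)$ and

$$
F_1=(\rho^4h)^{-1},\qquad F_2=\big(C_0(\rho^4h)^{-1/2}-F_1^2\big)^{1/2},
$$

where the constant $C_0\ge1$ makes $F_2$ positive on $\mathcal P$.

The pair $y=(Y_2/Y_1,Y_3/Y_1)$ determines $R$ and $U_3/U_2=R(\rho^2+1)/(\rho^4+\rho^2+1)$. The last fraction has strictly negative derivative in $\rho$. Hence $(h,\rho)\mapsto y$ is a smooth embedding, and $F_j/(\rho^2hY_1)$ extends from $\mathcal P$ to a smooth, compactly supported function of $y$.

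On a bounded set, any such function equals the integral of $\sigma(\kappa\cdot(1,y))$ against a finite signed measure on a bounded set of $\kappa\in\mathbb R^3$ (Klusowski and Barron, 2018). Round $\kappa$ to a grid $\{\kappa_k\}$ of mesh $\zeta$ that contains $(1,0,0)$. This gives coefficients with $\sum_k|F_{jk}|=O(1)$ and

$$
\rho^2h\sum_kF_{jk}\,\sigma(\kappa_k\cdot Y)=F_j+O(\zeta)\quad\text{on }\mathcal P,\qquad j=1,2. \tag{S2}
$$

Such coefficients can be found in polynomial time by linear programming on a $\zeta$-net of $\mathcal P$.

**Scales.** Put

$$
M=\Lambda^{10},\quad r=\Lambda^{-1.01},\quad\beta=\Lambda^{-0.8},\quad\nu=\Lambda^{-1.2},\quad\omega=\Lambda^2r^2=\Lambda^{-0.02},\quad\delta=\Lambda^{-0.01}.
$$

Let $V_0=C_0\Lambda^{1.26}$, $V_{j+1}=V_j^{1.1}$ and $\beta'=V_0^{1.06}\Lambda^{-2.13}\le\Lambda^{-0.79}$. Let $J$ be least with $1.1^J\ge N$, and put $V=V_J$ and $K=V^{0.01}$. Then $\Lambda^N\le V\le\Lambda^{2N}$.

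**Early inputs.** We specify an input $x$ by its pre-activation $u\cdot x$, written in named coordinates of $u$. The *early* coordinates are $z_1,\dots,z_M$, then $a_0,\dots,a_3$, then $b\in\mathbb R^3$, then $d_k$ and $d_*$, and finally $\pi_0,\dots,\pi_J$.

| Inputs | Pre-activations |
|---|---|
| padding, $k\le M$ | $M^{-1/2}(z_k-\nu a_0-\nu a_1)$ |
| two meters | $r(2a_1-a_0-a_2)$ and $r(a_2-\omega^2a_0-a_3)$ |
| triggers, $j\le3$ | $rI_j(\omega^2a_1,\omega a_2,a_3)-\beta b_j$ |
| table, one per $\kappa_k$ | $r\,\kappa_k\cdot b-\beta(d_k+d_*)-\Lambda^{-1.05}a_0$ |
| two resets | $r\sum_kF_{1k}d_k-\beta a_0-\beta'\pi_0$ and $r\sum_kF_{2k}d_k-\beta a_0$ |
| amplifiers, $0\le j<J$ | $V_j^{-1.01}\pi_j-V_j^{-0.884}\pi_{j+1}$ |

**Late inputs.** Write the remaining coordinates of $u$ as $V^{0.95}w$. Here $w$ consists of the coordinates of Lemma 3 and three more, $w_a,w_s,w_r$. We use the following hinges:

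- *machine:* $\ell-K^{-5/4}w_s$, for each hinge $\ell$ of Lemma 3;
- *accept:* $\ell_{\rm acc}-Kw_a$;
- *stop:* $K^{-1/2}w_a-1-Kw_s$;
- *reject:* $\ell_{\rm rej}-2w_r-K^{-5/4}w_s$.

A hinge $\xi\cdot w+\ell(0)$ gives the input with pre-activation

$$
V^{-0.05}\big(\xi\cdot w+\ell(0)\,V^{-1.06}\pi_J\big).
$$

These *hinge inputs* have norm at most $2V^{-0.99}$. Their only early component is on $\pi_J$, and it is $\tilde O(V^{-1.11})$.

Finally, let $D$ be the vector with entry $1$ on $a_0$, $a_3$ and all the $b$, $d$ and $\pi$ coordinates, and entry $0$ elsewhere. With $e_r$ the unit vector in the direction of $w_r$, add the pair

$$
x_\pm=V^{-0.92}(\pm e_r-V^{-0.11}D).
$$

Write $\hat x=x/|x|$. The table above shows that $D\cdot\hat x\le-\nu/2$ for every early input. Hence

$$
\hat x_+\cdot\hat x_-=-1+o(1),\qquad \hat x_\pm\cdot\hat x\ge V^{-0.12}\quad\text{for every early input }x. \tag{S3}
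$$

The dataset has polynomial size and $\sum|x|^2\le2$. The matrix $X$ whose rows are the inputs has $\|X\|=\tilde O(\Lambda^{-0.79})$. We round each input to a rational vector within $V^{-10}|x|$. This takes polynomially many bits and is absorbed by every error term below.

### A.2 Initialization

Let $\varphi(u)=(\sigma(u\cdot x))_x$, and let $\mathbf 1_u$ be the diagonal matrix of activity indicators. The expected NTK, multiplied by $\eta$, is

$$
\Theta=\mathbb E\big[\varphi\varphi^T+v^2\,\mathbf 1_uXX^T\mathbf 1_u\big].
$$

Up to an $L^2$ error $\tilde O(\sqrt\gamma\,\Lambda^{-0.79})$, the vector $\varphi$ equals $(M^{-1/2}\sigma(z_k))_k$ on the padding and zero elsewhere. So $\Theta/\gamma$ is within $\tilde O(\Lambda^{-0.79})$ of $\psi_0\psi_0^T/2\pi$, where $\psi_0$ is the constant unit vector on the padding.

It follows that $m\lambda_0=c/\gamma=1/2\pi+\tilde O(\Lambda^{-0.79})$, so $\gamma$ is bounded above and below. The top eigenvector is $\psi=\psi_0+\tilde O(\Lambda^{-0.79})$, with eigenvalue $c$. The other eigenvalues lie in $[0,1]$. Define

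$$
\bar v_t=(-\rho)^t\,\psi\cdot g_0/\sqrt c,\qquad h_t=\bar v_t^2/\Lambda^2,\qquad R_t=h_t/(\rho^4-1).
$$

Call a neuron *regular* if its initial coordinates are at most $N$ in modulus and the empirical distribution function of its $z_k$ is uniformly within $1/\Lambda$ of that of $\mathcal N(0,\gamma)$. Otherwise call it an *outlier*. At initialization a regular neuron has $\|\varphi\|=O(1)$ and $\varphi\cdot\psi=\sqrt c+O(\Lambda^{-0.7})$. Let $\mu_t=\langle|\theta_t|^2\mathbf 1_{\rm outlier}\rangle$.

For $n\ge n_0=\Lambda^{O(1)}$, the following hold together with probability at least $1-\varepsilon$.

**(E1)** The fraction of outliers and $\mu_0$ are at most $V^{-100}$. Indeed, both have expectation $e^{-\Omega(N^2)}$, by Gaussian tails, the Dvoretzky–Kiefer–Wolfowitz inequality and Cauchy–Schwarz, whereas $\log V=O(N\log N)$.

**(E2)** The initial averages of $\varphi$ and of both terms of $\Theta$ are within $\Lambda^{O(1)}n^{-1/2}\le1/\Lambda$ of their means. This is Chebyshev's inequality.

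**(E3)** At initialization, for all $S\in(0,1]$,

$$
\big\langle|\theta|^2\,\mathbf 1[\min_x|u\cdot\hat x|\le4S|\theta|]\big\rangle\le\Lambda^{O(1)}\sqrt S.
$$

The expectation is at most $\Lambda^{O(1)}S$, so it suffices to apply Markov's inequality at dyadic $S$.

**(E4)** $\|g_0\|\le(N/n)^{1/2}$ and $|\psi\cdot g_0|\ge(Nn)^{-1/2}$. Here $\mathbb E\|g_0\|^2=O(1/n)$. Given the first layer, $\psi\cdot g_0$ is a centered Gaussian, and by (E2) its variance is of order $1/n$.

**(E5)** $|\log R_t|\ge\varepsilon_1$ for all $t$. The logarithm of the modulus of a centered Gaussian has a bounded unimodal density, so its density modulo $\log\rho$ is bounded. The failure probability is therefore $O(\varepsilon_1)$, and we fix $\varepsilon_1$ to make it at most $\varepsilon/2$.

The rest of the proof is deterministic. Two consequences of (S1) are used repeatedly.

*Outliers.* Every neuron satisfies $|\theta'-\theta|\le Z|\theta|$, where $Z=\sum|g(x)||x|\le\sqrt2\|g\|$. As part of the induction on time, we check that $\prod(1+Z_t)\le V^{10}$ until two steps after the verdict. Up to then $\mu_t\le V^{-80}$, so outliers contribute at most $V^{-80}|x|$ to $g(x)$ and $O(V^{-80})$ to the kernel. These contributions are absorbed in the stated errors.

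*Lockstep.* Suppose all regular neurons have $v=\bar v(1+O(e))$ and $u\cdot x=\alpha(y+O(e))$, with $\alpha>0$ and $y=O(1)$. Then the input $x$ changes each of them by

$$
\Delta u=-\bar v^2\alpha\,(\sigma(y)+O(e))\,x,\qquad\Delta v=-\bar v\alpha^2(\sigma(y)^2+O(e)). \tag{S4}
$$

This includes neurons on which $x$ is inactive, since in that case $\sigma(y)=O(e)$.

### A.3 Launch

In this stage a common oscillation of the output weights pushes first-layer coordinates in a fixed direction. A related mechanism moves the bias in Ahn et al. (2022).

Let $t_1$ be the first time with $R_t\ge1$. By (E5), $(h_{t_1},\rho)\in\mathcal P$, and $R_t\le e^{-\varepsilon_1}$ for $t<t_1$.

**Lemma 5.** *For $t\le t_1$, every regular neuron satisfies*

$$
v=\bar v_t(1+O(\delta))+O(N),\qquad a_j=\omega^{j-1}\Lambda^{0.8}\big(U_j(h_t,\rho)+O(\delta h_t)\big)+O(N)\quad(j=1,2,3). \tag{S5}
$$

*The coordinate $a_0$ obeys the same estimate as $a_1$. Each $z_k$ has moved by at most $\Lambda^{-2}$, and every other coordinate of $u$ by $o(1)$.*

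*Proof.* From (S1) we have, exactly,

$$
g_{t+1}=(I-\Theta_t)g_t,\qquad\Theta_t=\big\langle\varphi(u_t)\varphi(u_t)^T+v_{t+1}v_t\,\chi_tXX^T\mathbf 1_{u_t}\big\rangle.
$$

The diagonal matrix $\chi_t$ holds the secant slopes of $\sigma$ between $u_t\cdot x$ and $u_{t+1}\cdot x$, which lie in $[0,1]$. We prove the lemma by induction on time, together with

$$
\sum_{t'<t}\|\Theta_{t'}-\Theta\|\le\Lambda^{-0.015}\qquad(t<t_1). \tag{S6}
$$

*Residual and output weights.* The matrix $(\Theta-I)/\rho$ fixes $\psi$ and has norm at most $1/\rho$ on $\psi^\perp$. Apply variation of constants to $g_t/(-\rho)^t$, using (S6) and (E4). This gives

$$
g_t=\sqrt c\,\bar v_t\psi+O(\|g_0\|)+\tilde O(\Lambda^{-0.015})|\bar v_t|,\qquad\|g_t\|=\tilde O(|\bar v_t|). \tag{S7}
$$

In particular $\prod(1+Z_t)\le e^{O(\log^2\Lambda)}\le V$ during the launch.

The coordinate estimates imply $\|\varphi(u_t)-\varphi(u_0)\|\le\Lambda^{-0.2}$ on regular neurons. Now sum the increments $-g_t\cdot\varphi(u_t)$ of $v$. Since $1+\rho=c$ and $t_1\|g_0\|\le1$, we obtain the first estimate in (S5) at the next time.

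*Early times.* Each step moves $u$ by at most $|v|\|X\|\|g\|$. The total while $|\bar v_t|\le\Lambda^{0.1}$ is $o(1)$, which proves the coordinate estimates in that period. The coordinate $z_k$ moves by at most $|v|\|g\|M^{-1/2}$ per step, which proves its bound throughout. From now on $|\bar v_t|\ge\Lambda^{0.1}$, so $v=\bar v_t(1+O(\delta))$.

*Inputs that do not yet matter.* For $t<t_1$ we have $I_j(U)\le-\Omega(h_t)$. By (S5), every trigger, table and reset input has pre-activation at most

$$
\tilde O(\Lambda^{-0.79})-\Omega(h_t\Lambda^{-0.25}).
$$

These inputs are therefore inactive on regular neurons once $h_t\ge\Lambda^{-0.5}$. Before that, they move $u$ by $\tilde O(\Lambda^{1.5-1.58})=o(1)$ in total. Amplifiers and late inputs have norm at most $\Lambda^{-1.1}$, and they move $u$ by $\tilde O(\Lambda^{-0.2})$ in total.

*Padding and meters.* A fraction $\frac12+O(\delta)$ of the padding is active on each regular neuron. By (S7), the padding adds $(\sqrt c/2+O(\delta))\Lambda^{0.8}h_t$ to each of $a_0$ and $a_1$. By (S4), meter $j$ adds

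$$
\omega^j\Lambda^{0.8}h_t\big(U_j+O(\delta h_t)\big)+O(\omega h_tN)
$$

to $a_{j+1}$. Its effect on the other coordinates is absorbed in their error terms, because $\omega=o(\delta)$. Summing the geometric series with ratios $\rho^2$, $\rho^4$ and $\rho^6$ gives (S5).

*The kernel.* Let $t+1<t_1$. By (E2) and the bound on $\varphi(u_t)-\varphi(u_0)$, the first term of $\Theta_t$ is within $O(\Lambda^{-0.2})$ of $\Theta$. The second term is $\tilde O(\Lambda^{-0.08})$ while $h_t<\Lambda^{-0.5}$. Afterwards, the inputs active on regular neurons at time $t$ or $t+1$ form a matrix of norm $O(r)$, so the second term is $O(\omega)$. Thus $\|\Theta_t-\Theta\|=O(\omega)$.

We need a better bound for the first steps, whose number grows with $n$. We count changed activations, as in Du et al. (2019). Let $S_t=\sum_{t'\le t}\|g_{t'}\|=\tilde O(|\bar v_t|)$. If $S_t\le1$, every neuron has moved by at most $4S_t|\theta_0|$ up to time $t+1$. Then (E2)–(E4) give $\|\Theta_t-\Theta\|\le\Lambda^{O(1)}\sqrt{S_t}$.

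Over the steps with $|\bar v_t|$ below a suitable negative power of $\Lambda$, this last bound sums to at most $\omega$. Only $O(\log\Lambda)$ steps remain. The total is $O(\omega\log\Lambda)$, which proves (S6) at time $t+1$. ∎

### A.4 Reset

Write $h=h_{t_1}$. We follow three steps, using (S4) and considering only regular neurons.

In these steps the padding residual is $v(\sqrt c\,\psi+O(\delta))$ by (E2), so the padding adds $-cv(1+O(\delta))$ to $v$. The padding and the meters change the $a_j$ by $O(\Lambda^{0.8})$. Amplifiers and late inputs still move $u$ by $o(1)$. Also $Z\le\Lambda^{O(1)}$.

**Step $t_1$.** The table and reset inputs are inactive. The triggers have pre-activations $\Lambda^{-0.25}(I_j(U)+O(\delta))$. They set

$$
b=\Lambda^{0.95}(Y+O(\delta))
$$

and change $a_1,a_2,a_3$ by $O(\Lambda^{0.74})$. The output weight is multiplied by $-\rho+O(\delta)$.

**Step $t_1+1$.** The term $-\beta b_j$ makes the triggers inactive, and the resets are still inactive. The table inputs have pre-activations $\Lambda^{-0.06}(\kappa_k\cdot Y+O(\delta))$. They set

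$$
d_k=\Lambda^{1.14}\big(\rho^2h\,\sigma(\kappa_k\cdot Y)+O(\delta)\big),\qquad d_*=\Omega(\Lambda^{1.14}).
$$

The bound on $d_*$ uses the grid point $(1,0,0)$. They also change $b$ by $\tilde O(\Lambda^{0.93})$ and raise $a_0$ by $\tilde O(\Lambda^{0.89})$. The output weight is again multiplied by $-\rho+O(\delta)$.

**Step $t_1+2$.** The term $-\beta d_*$ makes the table inputs inactive. By (S2), the resets have pre-activations $\Lambda^{0.13}(F_j+O(\zeta))$. At this time $v^2=\Lambda^2\rho^4h(1+O(\delta))$. By the definitions of $F_1$ and $F_2$, the step produces

$$
\begin{aligned}
|v|&=\Lambda^{1.26}(\rho^4h)^{1/2}(F_1^2+F_2^2)(1+O(\zeta))=V_0(1+O(\zeta)),\\
\pi_0&=\Lambda^{2.13}\rho^4h\,F_1\beta'(1+O(\zeta))=V_0^{1.06}(1+O(\zeta)).
\end{aligned} \tag{S8}
$$

The leading terms depend on neither $h$ nor $\rho$, and all regular neurons have the same sign of $v$.

The last step also raises $a_0$ to order $\Lambda^{1.33}$ and changes each $d_k$ by $\tilde O(\Lambda^{1.12})$. Substituting in A.1 shows that all padding, meter, trigger, table and reset inputs are now inactive. For example, $\nu a_0$ is of order $\Lambda^{0.13}\gg N$. These inputs remain inactive in A.5–A.7, because $\pi_0$ stays positive and their other coordinates move by $o(1)$.

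### A.5 Amplification

We claim that $j$ steps later, for $0\le j\le J$, the regular neurons have a common sign of $v$ and satisfy

$$
\big||v|/V_j-1\big|\le\zeta_j,\qquad\big|\pi_j/V_j^{1.06}-1\big|\le\zeta_j,\qquad\zeta_j=5^j\zeta_0,
$$

where $\zeta_0$ is a constant multiple of $\zeta$. Moreover, the amplifiers before $j$ are inactive, $|\pi_{j+1}|\le V_j^{0.06}$ if $j<J$, and all later coordinates have moved by $o(1)$. The case $j=0$ is (S8).

Amplifier $j$ has pre-activation close to $V_j^{0.05}$. To leading order it multiplies $v$ by $-V_j^{0.1}$ and sets

$$
\pi_{j+1}=V_j^{2+0.05-0.884}=V_{j+1}^{1.06}.
$$

Each new value is a product of three factors with relative error $\zeta_j$, up to negligible terms. The new relative error is therefore at most $5\zeta_j$. The coordinate $\pi_j$ changes by only $O(V_j^{1.04})$, and the new $\pi_{j+1}$ makes amplifier $j$ inactive.

Each later input $x$ has pre-activation at most $\tilde O(|x|)$. So amplifier $j+1$ moves $u$ by $\tilde O(V_j^{2}V_{j+1}^{-1.768})=\tilde O(V_j^{0.056})$, as the claim allows. The remaining amplifiers move it by $\tilde O(V_j^{-0.1})$. The late inputs move it by $\tilde O(V_{J-1}^2V^{-1.84})=\tilde O(V^{-0.02})$. This proves the claim.

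In stage $j$ we have $Z\le V_j^{0.2}$, so these steps contribute at most $V^3$ to $\prod(1+Z_t)$. Since $5^J=O(N^{17})$, the choice of $\zeta$ makes $\zeta_J$ as small an inverse polynomial as we wish.

### A.6 Computation

Restart time at the end of the amplification. Let $t_*\le4\cdot2^N\le V^{0.001}$ be the time at which the orbit of Lemma 3 reports its verdict.

We show by induction that, before $t_*$, only machine inputs are active on regular neurons, and the same ones are active on all of them. While this holds, one step changes $v$ and $\pi_J$ by a relative amount $\tilde O(V^{-0.1})$. Also, all regular neurons receive the same increment of $u$, multiplied by their own $v$. Hence neuron $i$ has late coordinates

$$
w^{(i)}_t=\frac{|v_{i,0}|}{V}\,w_t+O(V^{-0.09})
$$

for one common sequence $w_t$ with $w_0=0$. Its coordinates $w_a$ and $w_r$ vanish, and $|w_s|\le\tilde O(t_*K^{-5/4})=o(1/K)$.

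By (S4), the other coordinates of $w_t$ follow the map $T$ with error $N^{O(1)}\zeta_J$ per step. The exponent here depends only on Lemma 3. We choose $\zeta$ so that this error is at most $1/H$, and so that the hinge values on each regular neuron are within $0.01$ of their values at $w_t$.

Lemma 3 now shows that the machine inputs have a common activity pattern at the next time, and that the accept and reject inputs are inactive until $t_*$. The stop input is inactive because $w_a$ and $Kw_s$ are $o(1)$. The pair $x_\pm$ is inactive because $w_r=o(1)$ and $D\cdot u=V^{1.06}(1+o(1))$. This closes the induction.

During the computation $Z=\tilde O(V^{-0.05})$, so $\prod(1+Z_t)$ gains a bounded factor. The two steps after the verdict, described next, have $Z\le V$. This completes the promised bound $\prod(1+Z_t)\le V^{10}$.

At every step some machine hinge exceeds $0.4$. Thus $\|g\|\ge V^{0.95}/3$ and $L>n$, as used in Corollary 4.

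### A.7 Acceptance: convergence

At time $t_*$ the accept hinge is within $0.02$ of $1$, so the step makes $w_a$ of order $K$. At time $t_*+1$ the accept hinge is negative. So is the reject hinge, by part 3 of Lemma 3 and the bound on the gradients. The stop hinge is of order $K^{1/2}$, and the step makes $w_s$ of order $K^{3/2}$. It changes $w_a$ by $O(1)$, and the machine coordinates remain $N^{O(1)}$.

At time $t_*+2$, every machine hinge and the reject hinge are at most $N^{O(1)}-\Omega(K^{1/4})<0$. The accept and stop hinges are negative, and $x_\pm$ are inactive. All inputs are therefore inactive on all regular neurons, and these neurons never move again.

Only outliers now contribute to $g$. We use the weight-norm identity for homogeneous networks, as in Meltzer et al. (2023). By (S1), $\langle\theta\cdot(\theta'-\theta)\rangle=-2\|g\|^2$, so

$$
\mu_{t+1}\le\mu_t-4\|g_t\|^2+2\mu_t\|g_t\|^2\le\mu_t-3\|g_t\|^2.
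$$

Hence $\sum_t\|g_t\|^2<\infty$ and $L_t\to0$. From time $t_*+2$ on, the curvature satisfies $\eta\lambda_t\le2\mu_t\le2V^{-80}$.

### A.8 Rejection: divergence

At time $t_*$ the reject input sets $w_r$ to within $0.05$ of $2$. At time $t_*+1$ the input $x_+$ has pre-activation of order $V^{0.03}$. After that step, the regular neurons have output weights of one sign and of order $V^{1.06}$. Their $u$ is a negative multiple of $\hat x_+$ of order $V^{1.11}$, plus $O(V^{1.06})$. The early inputs are still inactive. Indeed, by (S3) the input $x_+$ only lowers their pre-activations, and the hinge inputs change $\pi_J$ by a relative $o(1)$.

It remains to show that outliers can never stop the growth. At each time, one input $x\in\{x_+,x_-\}$ is *live*, and there is a sign $\varsigma$. Both alternate. At time $t_*+2$ the live input is $x_-$, and $\varsigma$ is the sign of $v$ on regular neurons.

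Call a neuron *aligned* if $\varsigma v>0$, $\hat u\cdot\hat x\ge0.9$, and all early inputs are inactive on it. Call $|u||v|$ its *mass*. Let $G$, $B$ and $B^-$ be the contributions to $\langle|u||v|\rangle$ from aligned neurons, from non-aligned neurons, and from neurons with $\varsigma v\le0$. Put

$$
\Gamma=\varsigma\,g(x)|x|,\qquad\mu^*=\mu V^{0.2}/\Gamma .
$$

Call a neuron *balanced* if both $|u|/|v|$ and $|v|/|u|$ are at most $V^{-0.2}\Gamma$. We prove by induction that regular neurons are aligned and balanced, and that

$$
\Gamma\ge V^{0.3},\qquad B+4B^-\le V^{-10}G,\qquad\mu^*\le V^{-20}G. \tag{S9}
$$

At time $t_*+2$ this holds, since $G$ is of order $V^{2.17}$, $\Gamma$ is of order $V^{0.33}$, and $\mu\le V^{-80}$.

*The live input dominates.* The bound on $B$ gives

$$
0.89\,V^{-1.84}G\le\Gamma\le1.01\,V^{-1.84}G.
$$

The early inputs and the other member of the pair are inactive on aligned neurons, so they contribute at most $2B\le V^{-8}\Gamma$ to $Z$. The hinge inputs contribute $\tilde O(V^{-1.98})G\le V^{-0.1}\Gamma$. On early coordinates they contribute only $\tilde O(V^{-2.1})G\le V^{-0.2}\Gamma$. A balanced neuron therefore satisfies

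$$
u'=-\varsigma\Gamma v\,\big(\mathbf 1[u\cdot x>0]\,\hat x+E\big),\qquad v'=-\varsigma\Gamma|u|\,\big(\sigma(\hat u\cdot\hat x)+O(V^{-0.1})\big),
$$

where $|E|=O(V^{-0.1})$ and the early part of $E$ is $O(V^{-0.2})$.

*Four cases.*

1. A balanced neuron with $\varsigma v>0$ and $\hat u\cdot\hat x\ge0.01$ is aligned at the next time, by (S3). If it was already aligned, its mass grows by a factor of at least $0.89\,\Gamma^2$.
2. A balanced neuron with $\varsigma v<0$ and $\hat u\cdot\hat x\ge0.01$ has the correct sign $-\varsigma$ at the next time. Its mass grows by a factor of at most $1.1\,\Gamma^2$.
3. A balanced neuron with $\hat u\cdot\hat x<0.01$ is not aligned, and its mass grows by a factor of at most $0.02\,\Gamma^2$.
4. An unbalanced neuron is an outlier. Such neurons have total mass at most $\mu^*$. Since $|u'|\le|u|+1.01\Gamma|v|$ and $|v'|\le|v|+1.01\Gamma|u|$, their total mass after the step is at most $4\Gamma^2\mu^*$.

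Summing over neurons gives

$$
G'\ge0.8\,\Gamma^2G,\qquad B'\le\Gamma^2(1.1B^-+0.02B+4\mu^*),\qquad(B^-)'\le\Gamma^2(0.02B+4\mu^*).
$$

Consequently

$$
B'+4(B^-)'\le\Gamma^2\big(0.3(B+4B^-)+20\mu^*\big)\le V^{-10}G'.
$$

This in turn gives $\Gamma'\ge0.89\,V^{-1.84}G'\ge0.7\,\Gamma^3$. Since $\mu'\le1.1\,\Gamma^2\mu$, the quantity $\mu^*$ at most doubles. Regular neurons fall under case 1. Their ratio $\max(|u|/|v|,|v|/|u|)$ at most doubles, so they remain balanced. This closes the induction (S9).

Thus $\Gamma\to\infty$, and so $L_t\to\infty$. This completes the proof of Theorem 1. ∎
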